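\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

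\title{The smallest singular value of shifted Gaussian band matrices;\\ a polynomial bound in the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times n$ periodic or non-periodic band matrix of bandwidth $b_n$, with independent standard complex Gaussian entries inside the band. We prove that the smallest singular value of $(2b_n+1)^{-1/2}X-zI$ is at least $n^{-C}$ with high probability, provided that $b_n\ge(\log n)^{C}$ and that $z$ stays in a compact subset of the open unit disk. Here $C$ is an absolute constant. Earlier bounds were exponentially small in $n/b_n$. Under the same assumptions, the entries of the inverse decay exponentially on the scale $b_n^2$, up to a polynomial factor.
\end{abstract}

\section{Introduction}

Random band matrices go back to Wigner's work on heavy nuclei \cite{Wi}, and they later became a standard model for quantum chaos and for disordered wires \cite{CMI,FM}. A matrix of size $n$ and bandwidth $b_n$ is expected to behave like a full matrix when $b_n^2\gg n$, and to be localized on the scale $b_n^2$ otherwise. For Hermitian matrices this picture is now largely established \cite{YY,Dr}. In the non-Hermitian case the same threshold is visible in the characteristic polynomials \cite{SS}. Here we study a more basic question about non-Hermitian band matrices, namely how far they are from being singular.

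The question comes from the circular law. If $Y$ has eigenvalues $\zeta_1,\dots,\zeta_n$, and $s_i(\cdot)$ denotes singular values, then
\[
\frac1n\sum_{i=1}^n\log|\zeta_i-z|=\frac1n\sum_{i=1}^n\log s_i(Y-zI).
\]
The method of Girko \cite{Gi} and Bai \cite{Ba} therefore asks for the limiting distribution of the singular values of $Y-zI$, and for a lower bound on the smallest one, $s_{\min}(Y-zI)$. For full matrices with iid entries, bounds of the form $n^{-C}$ are known \cite{SST,RV,TV}. Jana and Soshnikov \cite{JS} took up the first of these two tasks for band matrices. They pointed out that the second is also needed, and left it aside.

Cook \cite{Co} proved polynomial bounds for structured matrices, which include band matrices with $b_n$ proportional to $n$. For narrower bands, the estimates of Jain, Jana, Luh and O'Rourke \cite{JJLO} (for block band matrices), Tikhomirov \cite{Ti} and Han \cite{H1} have the form
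\[
s_{\min}(Y-zI)\ge\exp(-n^{1+o(1)}/b_n).
\]
Han \cite[Section 1.2]{H2} lists as an open problem whether such bounds are sharp or can be substantially improved, especially when $b_n\ll\sqrt n$. The recent proofs of the circular law for slowly growing bandwidth \cite{H2,H3} work around this question by cutting the matrix into short pieces.

We show that for complex Gaussian entries and $z$ inside the unit disk, a polynomial bound holds for every bandwidth above a power of $\log n$. The entries of $(Y-zI)^{-1}$ that lie inside the band are easy to bound. The difficulty is that a column of the inverse could grow by some factor across each of the $n/b_n$ stretches of length $b_n$. We find that the logarithm of its size behaves like a random walk whose drift is minus one half of its variance. Such a walk has a bounded exponential moment however long it runs.

The paper is arranged as follows. Section \ref{s:main} contains the model, the results and the idea of the proof. Section \ref{s:proof} proves the theorem for periodic matrices, and section \ref{s:np} treats non-periodic ones. Both rest on two concentration results, which are proved in section \ref{s:conc}. Elementary tools are collected in section \ref{s:app}.

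\section{Main Results}\label{s:main}

\begin{dfn}[Gaussian band matrix]
For $1\le i,j\le n$, put $d(i,j)=\min(|i-j|,n-|i-j|)$ in the periodic case and $d(i,j)=|i-j|$ in the non-periodic case. We call $X$ a Gaussian band matrix of bandwidth $b_n$ if $X_{ij}=0$ for $d(i,j)>b_n$, and the other entries are independent with density $\pi^{-1}e^{-|x|^2}$ on $\C$.
\end{dfn}

As in \cite{JS}, we write $c_n=2b_n+1$. Let $Y=c_n^{-1/2}X$. For a fixed $\alpha\in(0,1)$, our assumptions are
\begin{equation}\label{e:ass}
(a)\;\;(\log n)^{C_0}\le c_n\le n,\qquad\qquad(b)\;\;|z|\le1-\alpha .
\end{equation}

\begin{thm}\label{t:per}
There are absolute constants $C_0,C_1$ with the following property. Let $X$ be a periodic Gaussian band matrix, assume \eqref{e:ass}, and let $\gamma\ge1$ and $n\ge n_0(\alpha,\gamma)$. Then, with probability at least $1-n^{-\gamma}$,
\begin{equation}\label{e:main}
\left|(Y-zI)^{-1}_{ij}\right|\le n^{C_1\gamma-1}\exp\left(-\frac{d(i,j)}{c_n^2}\right)\quad\text{for all }i,j.
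\end{equation}
In particular,
\[
\Pb\left(s_{\min}(Y-zI)<n^{-C_1\gamma}\right)\le n^{-\gamma}.
\]
\end{thm}

\begin{thm}\label{t:np}
The same statement holds for non-periodic Gaussian band matrices.
\end{thm}

By Fubini's theorem, the part of the $n^{-C_1\gamma}$-pseudospectrum of $Y$ that lies in $|z|\le1-\alpha$ has expected area at most $\pi n^{-\gamma}$. We have not optimized $C_0$ and $C_1$. The Gaussian law is used throughout, and we make no claim about other entry distributions or about $z$ near the unit circle.

The proof starts from an exact density $e^{-H}K$ for the direction of a column $u$ of the inverse. Here $H$ is explicit and $K$ is a conditional second moment of a determinant. We integrate by parts along the deformation that multiplies $u$ by an exponential on a segment of length $Lc_n$. Let $\Delta$ be the increment of the logarithm of the local mass of $u$ along the segment. The derivative of $H$ is close to $\frac1{12}(1-|z|^2)c_n\Delta+\frac L2$, and the term $\frac L2$ produces the drift. The derivative of $\log K$ could a priori be of order $L$ as well. The main work is to show that it is $o(L)$.

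Several ingredients have predecessors. Densities of this Kac--Rice type were used for eigenvectors of full Gaussian matrices in \cite{EKS,Fy}. The control of a logarithmic field by exact normalization identities is in the spirit of \cite{DSZ}. Our comparison of cofactors is an analogue of moving the hole of a near-perfect matching \cite{JeSi}.

\section{Proof of Theorem \ref{t:per}}\label{s:proof}

Multiplying $X$ by a phase, we may assume that $z\in[0,1-\alpha]$. Put $\kappa=1-z^2$.

\subsection{A reflected band matrix}

Let $N=101n$ and $[N]=\{1,\dots,N\}$. Let $\varpi:\Z\to[N]$ be the $2N$-periodic map which is the identity on $[N]$ and satisfies $\varpi(1-k)=\varpi(k)$. Vectors indexed by $[N]$ are extended to $\Z$ through $\varpi$. For a real number $W\in[c_n,2N]$ put
\[
s=1/W,\qquad S(d)=s\left|[d-\tfrac12,d+\tfrac12]\cap[-\tfrac W2,\tfrac W2]\right|.
\]
We also write $S$ for convolution with this probability kernel. Let $x_{ik}$, $i\in[N]$, $k\in\Z$, be independent centered complex Gaussians of variance $S(k-i)$. Define the $N\times N$ matrix $M$ by
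\[
(My)_i=\sum_{k\in\Z}x_{ik}y_k-zy_i .
\]
Its entries are independent. Their variances $\bar S_{ik}=\sum_{\varpi(l)=k}S(l-i)$ are symmetric in $i,k$, are $O(s)$, and vanish for $|i-k|\ge(W+1)/2$. When $W=c_n$, the matrix $M$ looks like $Y-zI$ away from the two ends. Larger $W$ are needed for a continuity argument in Proposition \ref{p:flat}.

\emph{Conventions.} We fix a small absolute constant $\e>0$ and put $\delta=W^{-1/2+\e}$. The constants $C,c$ depend only on $\alpha$. The constants in the exponents of $W^{O(1)}$ and $W^{O(\e)}$ are absolute and independent of $\e$. Estimates hold for large $n$, uniformly in $W$, $z$ and all indices. A number, or the probability of an event, is \emph{negligible} if it is at most $\exp(-W^\theta)$ for an absolute $\theta>0$. Only finitely many $\theta$ occur, and we choose $C_0$ so that $W^\theta\ge(\log n)^2$ for each of them. Thus powers of $n$ do not affect negligibility. The trace norm of a matrix is $\|\cdot\|_1$.

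\emph{The law of a column.} Fix $j\in[N]$, and write the rows of $M$ as $M_i^T$. Let $u\neq0$ solve $M_i^Tu=0$ for all $i\ne j$. The cofactors of $M$ are non-zero polynomials in the entries. Hence, almost surely, $u$ is a multiple of $M^{-1}e_j$ and has no zero coordinate. We introduce
\begin{equation}\label{e:not}
v_k=|u_k|^2=e^{t_k},\quad\Sigma_i=(Sv)_i,\quad P_{ik}=\frac{S(k-i)v_k}{\Sigma_i},\quad\lambda_i=\frac{z^2v_i}{\Sigma_i},\quad\omega_i=\frac{1-\lambda_i}{\Sigma_i},
\end{equation}
and $P_i\phi=\sum_kP_{ik}\phi_k$. Conjugation by diagonal unitary matrices preserves the law of $M$, so we may take $u>0$.

For a deterministic $u>0$, let $\Pb_u$ be the Gaussian law conditioned on the linear constraints $M_i^Tu=0$, $i\ne j$. Put $h_i=\Sigma_i^{-1/2}(\bar S_{ik}u_k)_{k\in[N]}$. The conditioning amounts to the substitution
\begin{equation}\label{e:cond}
M_i\mapsto M_i-(M_i^Tu)\Sigma_i^{-1/2}h_i .
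\end{equation}
The rows remain independent, with mean, covariance and second moment
\[
A_i=-ze_i+\sqrt{\lambda_i}\,h_i,\qquad C_i=\diag(\bar S_{ik})_k-h_ih_i^T,\qquad Q_i=A_iA_i^T+C_i .
\]
For a vector $\ell$ with $\ell^Tu\ne0$, let $\Psi$ be the determinant of $M$ with row $j$ replaced by $\ell^T$. Under $\Pb_u$, the ratio $\Psi/\ell^Tu$ does not depend on $\ell$. By Lemma \ref{l:KR}, the vector $t$, taken modulo constants, has density $e^{-H}K$, where
\begin{equation}\label{e:dens}
H=\sum_{i\ne j}(\log\Sigma_i+\lambda_i)-\sum_{k\in[N]}t_k,\qquad K=\frac{\E_u|\Psi|^2}{(\ell^Tu)^2}.
\end{equation}
Let $\CD_\phi=\sum_{k\in[N]}\phi_k\,\partial/\partial t_k$. Then
\begin{equation}\label{e:DH}
\CD_\phi H=-\phi_j+\sum_{i\ne j}(1-\lambda_i)(P_i\phi-\phi_i).
\end{equation}
If $F$ is a bounded, locally Lipschitz function of $t$ modulo constants, then
\begin{equation}\label{e:ibp}
\E[F\,\CD_\phi H]=\E[\CD_\phi F]+\E[F\,\CD_\phi\log K],
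\end{equation}
provided that the three integrands are integrable.

\emph{Flatness.} View $v$ as the step function equal to $v_k$ on $[k-\frac12,k+\frac12)$, and let $v(J)$ be its integral over $J$. Define
\[
\Theta=\max\left\{|J|^{-1/2}\left|\frac{v(J)}{\Sigma_i}-|J|\right|\right\},\qquad\CF=\{\Theta\le2W^\e\}.
\]
The maximum is over $i\in\Z$ and real intervals $J\subset[i-\frac W2,i+\frac W2]$ with $|J|\ge1$. On $\CF$ we have $v_i\le CW^\e\Sigma_i$. We also have $\Sigma_{i'}/\Sigma_i=1+O(\delta)$ for $|i-i'|=O(W)$, and $\sum\lambda_i=O(W)$ over any interval of length $O(W)$. Let $\chi_0$ be the continuous function that equals $1$ on $[0,\frac12]$, is linear on $[\frac12,1]$ and vanishes on $[1,\infty)$. Put $\chi=\chi_0(\Theta/W^\e)$. Proposition \ref{p:flat} shows that $\chi=1$ outside a negligible event.

\emph{Cofactors.} Partition $[N]$ into \emph{cells}, which are intervals of length between $W/20$ and $W/10$. A \emph{region} $\Lambda$ is a union of $R\le W^{4\e}$ consecutive cells, and $I_0$ denotes its first cell. For polynomials in the entries of $M$ we write $\la\Phi,\Phi'\ra=\E_u[\Phi\overline{\Phi'}]$, with norm $\|\cdot\|$. When we work in $\Lambda$, we take for $\ell$ the multiple of $u\one_{I_0}$ that makes $\|\Psi\|=1$. All test vectors and coefficients are real, and so are the inner products.

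Let $\partial_V$ be the derivative with respect to $M$ in the direction $V$. We abbreviate it to $\partial_{\xi\eta}$, $\partial_{i\eta}$, $\partial_{ik}$ when $V=\xi\eta^T$, $e_i\eta^T$, $e_ie_k^T$. Every linear combination $\Phi$ of $\Psi$ and its derivatives satisfies
\begin{equation}\label{e:swap}
\partial_{\xi\eta}\partial_{\xi'\eta'}\Phi=-\partial_{\xi\eta'}\partial_{\xi'\eta}\Phi,
\end{equation}
because the determinant does. Define $\Gamma_i(k,l)=\la\partial_{ik}\Psi,\partial_{il}\Psi\ra$ for $i,k,l\in\Lambda$. We say that $\phi$ is \emph{local in} $\Lambda$ if $|\phi|\le W$ and $\phi$ is constant on the support of each row whose support is not contained in $\Lambda$. Since $\|\Psi\|^2$ is linear in each $Q_i$, for such $\phi$ we have
\begin{equation}\label{e:DK}
\CD_\phi\log K=\sum_{i\in\Lambda}\tr(\Gamma_i\,\CD_\phi Q_i)-\frac{\ell^T(\phi u)}{\ell^Tu}.
\end{equation}

Finally, let $I,J\subset[N]$ be intervals whose union has diameter at most $W/3$. Let $o$ run over an orthonormal basis of the vectors supported in $J$ and orthogonal to $u$. Under $\Pb_u$, the variables $Z_{io}=\sum_{k\in J}x_{ik}o_k$, $i\in I$, are independent centered Gaussians of variance $s$, independent of the complementary Gaussian coordinates. Let $\CN_{IJ}$ be the operator that multiplies by $r$ any polynomial which is homogeneous of degree $r$ in these variables. By Lemma \ref{l:gauss}(i),
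\begin{equation}\label{e:N}
\la\CN_{IJ}\Phi,\Phi'\ra=s\sum_{i\in I}\sum_o\la\partial_{io}\Phi,\partial_{io}\Phi'\ra .
\end{equation}
Proposition \ref{p:cof} shows that on cofactors this operator is close to the scalar $\kappa s|I||J|$.

\subsection{Estimate of $\CD_\phi H$}

For the rest of this section $W=c_n$. Consider an interval $\Lambda_0=(p,q]$ of length $LW$, where $L$ is an integer, $j+10W\le p$ and $q\le N-10W$. Put
\begin{equation}\label{e:tau}
\tau_{lk}=\tfrac s2\sgn(l-k)\one_{\{k\in\Lambda_0\}},\qquad\phi=\tau\one,\qquad\Delta=\log(\Sigma_q/\Sigma_p).
\end{equation}
Thus $\phi=-L/2$ to the left of $\Lambda_0$, $\phi=L/2$ to the right, and $\phi$ has slope $s$ on $\Lambda_0$. Let $\sigma=(1-W^{-2})/12$.

\begin{lem}\label{l:H}
On $\CF$ we have $\CD_\phi H=\frac L2+\kappa\sigma W\Delta+O(W+LW^{-1/5})$.
\end{lem}

\begin{proof}
Let $(Dv)_i=\sum_dsd\,S(d)v_{i+d}$. In \eqref{e:DH}, the rows within distance $W$ of $p$ or $q$ contribute $O(W)$. Therefore
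\[
\CD_\phi H=\frac L2+\sum_{p<i\le q}\omega_i(Dv)_i+O(W).
\]
Summation by parts gives $(Dv)_i=\sigma W(B_i-B_{i-1})$, where $B_i$ is an average of $v$ with weights symmetric about $i+\frac12$. Put $(\bar Bv)_i=(B_i+B_{i-1})/2$. The kernels $D$ and $\bar B$ have range less than $W$ and total variation $O(s)$. On $\CF$,
\[
\sum_{p<i\le q}\frac{(Dv)_i}{(\bar Bv)_i}=\sigma W\log\frac{B_q}{B_p}+O(Ls)=\sigma W\Delta+O(W+Ls).
\]
It remains to sum $F_i=(Dv)_i\left(\omega_i-\kappa/(\bar Bv)_i\right)$.

Take a block $(m,m+W]$ and scale $v$ so that $\Sigma_m=1$. With $w=v-1$, we have near this block
\begin{equation}\label{e:omega}
\omega-\kappa=-z^2w+(2z^2-1)Sw-z^2w(\Sigma^{-2}-1)+O(\delta^2).
\end{equation}
Let $\mathcal E=-z^2I+(2z^2-1)S+\kappa\bar B$. This is an even kernel of total mass zero, and
\[
F_i=(Dw)_i(\mathcal Ew)_i-z^2w_i(Dw)_i(\Sigma_i^{-2}-1)+O(\delta^3).
\]
By Lemma \ref{l:rough}(i), the last two terms sum to $O(W^{-1/4+2\e})$ over the block.

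The first term is a discrete derivative. Since $D$ is odd and $\mathcal E$ is even, $\sum_i(Dy)_i(\mathcal Ey)_i=0$ for finitely supported $y$. Hence the quadratic form
\[
\CB_m(y)=\sum_{i\le m}(Dy)_i(\mathcal Ey)_i=-\sum_{i>m}(Dy)_i(\mathcal Ey)_i
\]
depends only on the values of $y$ in $[m-W,m+W]$. It extends to all $y$, with $\CB_m-\CB_{m-1}=(Dy)_m(\mathcal Ey)_m$. It follows that $\CB_m(y+a\one)-\CB_m(y)$ does not depend on $m$. For finitely supported $y$, and by locality for all $y$, this difference therefore equals $a^2\CB_0(\one)$. The choice $y=\one$, $a=1$ gives $\CB_0(\one)=0$. So $\CB_m$ is unchanged when a constant is added to its argument.

Lemma \ref{l:rough}(i), applied to $w\one_{[m-W,m+W]}$, now gives $|\CB_m(v)|\le CW^{1/4+\e}\Sigma_m^2$. As $\Sigma_{m+W}/\Sigma_m=1+O(\delta)$, we obtain
\[
\sum_{m<i\le m+W}F_i=\frac{\CB_{m+W}(v)}{\Sigma_{m+W}^2}-\frac{\CB_m(v)}{\Sigma_m^2}+O(W^{-1/4+2\e}).
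\]
Summing over the $L$ blocks proves the lemma.
\end{proof}

\subsection{Estimate of $\CD_\phi\log K$}

\begin{lem}\label{l:K}
Let $L=L_0:=\lceil W^{3\e}\rceil$ in \eqref{e:tau}. On $\CF$, outside a negligible event, $|\CD_\phi\log K|\le CW^{2\e}$.
\end{lem}

\begin{proof}
Let $\Lambda$ be the smallest region containing the $3W$-neighbourhood of $\Lambda_0$. We work on the event where parts (a)--(c) of Proposition \ref{p:cof} hold. Scale $u$ so that $\Sigma_p=1$, and put $U=\diag(u)$, $w=v-1$, $T=U\tau U$ and $\Gamma=|I_0|^{-1}\sum_{r\in I_0}\Gamma_r$. A dot denotes $\CD_{2\phi}$, so that $\dot u=\phi u$. We write $a\approx a'$ if $|a-a'|\le W^{-1/20+O(\e)}$. By Proposition \ref{p:cof}(c), all first and second derivatives of $\Psi$ in unit rank one directions supported in $\Lambda\times\Lambda$ have norm $W^{O(\e)}$.

\emph{Step 1: an exact identity.} Multiply the matrix that defines $\Psi$ on the right by $I+aT$, differentiate the determinant at $a=0$, and take the inner product with $\Psi$. This gives
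\[
\sum_{i\ne j}\tr(\Gamma_iQ_iT)=\tr T-\frac{\ell^TTu}{\ell^Tu}.
\]
Only rows within distance $b_n$ of $\Lambda_0$ contribute, since on the support of any other row each column of $T$ is a multiple of $u$. We have $\tr T=0$ and $Tu-\phi u=U\tau w$, and the entries of $\tau w$ are at most $W^{-1/2+O(\e)}$. Combining with \eqref{e:DK}, we get
\begin{equation}\label{e:st1}
\CD_{2\phi}\log K\approx\sum_i\tr\Gamma_i(\dot Q_i+Q_iT+T^TQ_i)=2\la\partial_V\Psi,\Psi\ra+\sum_i\tr(\Gamma_iE_i).
\end{equation}
Here $A$ is the matrix with rows $A_i^T$, and
\[
V=\dot A+AT,\qquad E_i=\dot C_i+C_iT+T^TC_i .
\]
With $\Sigma=\diag(\Sigma_i)$, we have on $\Lambda$
\begin{equation}\label{e:AC}
A=-z(I-U\Sigma^{-1}SU),\qquad\sum_iC_i=I-US\Sigma^{-1}SU .
\end{equation}
By Lemma \ref{l:rough}(iii), $\|V\|_1\le W^{O(\e)}$.

\emph{Step 2: the first term in \eqref{e:st1}.} Let $\xi,\eta$ be unit vectors, with $\eta$ supported in $\Lambda$ and $\xi$ supported within distance $b_n$ of $\Lambda_0$. We claim that
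\begin{equation}\label{e:st2}
\eta^T\Gamma A^T\xi\approx\kappa\la\partial_{\xi\eta}\Psi,\Psi\ra .
\end{equation}
For $r\in I_0$ we have $\xi_r=0$, so replacing row $r$ by $\xi^TM$ makes the determinant vanish. That is,
\[
\sum_k(A^T\xi)_k\,\partial_{rk}\Psi=-\sum_{i,k}\xi_i(M_{ik}-A_{ik})\,\partial_{rk}\Psi .
\]
Take the inner product with $\partial_{r\eta}\Psi$. Lemma \ref{l:gauss}(i) and \eqref{e:swap} give
\[
\eta^T\Gamma_rA^T\xi=\sum_{i,k,l}\xi_iC_i(k,l)\la\partial_{rk}\Psi,\partial_{rl}\partial_{i\eta}\Psi\ra .
\]
Since $|h_i|^2=s$, the rank one parts of the $C_i$ contribute at most $sW^{O(\e)}\sum|\xi_i|\approx0$. The diagonal parts contribute
\[
s\sum_{k\in\Lambda}\la\partial_{rk}\Psi,\partial_{rk}\partial_{\xi^k\eta}\Psi\ra,\qquad\text{where }\xi^k_i=\xi_i\one_{\{|i-k|\le b_n\}} .
\]
Split $\Lambda$ into intervals $J$ of length between $W^{9/10}$ and $2W^{9/10}$. For $k\in J$, replace $\xi^k$ by its average $\xi^J$ over $k\in J$. As $\sum_k|\xi^k-\xi^J|^2\le CW^{9/10}$, the error is $\approx0$.

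Now average over $r\in I_0$. For each $J$ we may replace $I_0$ by a cell $I$ that meets $J$, by Proposition \ref{p:cof}(b) applied to $\Psi\pm\partial_{\xi^J\eta}\Psi$. The sum over $k\in J$ can be computed in any orthonormal basis, and dropping the basis vector parallel to $u\one_J$ costs $sW^{O(\e)}$. By \eqref{e:N} and Proposition \ref{p:cof}(a), what remains for this $J$ is
\[
|I|^{-1}\la\CN_{IJ}\Psi,\partial_{\xi^J\eta}\Psi\ra=\kappa s|J|\la\Psi,\partial_{\xi^J\eta}\Psi\ra+O(W^{-1/5+O(\e)}).
\]
There are $W^{1/10+O(\e)}$ intervals, and $s\sum_J|J|\xi^J=s\sum_k\xi^k=\xi$. This proves \eqref{e:st2}. The singular value decomposition of $V$ now gives $\la\partial_V\Psi,\Psi\ra\approx\kappa^{-1}\tr(\Gamma A^TV)$.

\emph{Step 3: the second term in \eqref{e:st1}.} We have
\[
\|E_i\|_1\le sW^{O(\e)},\qquad\|E_i-E_{i'}\|_1\le sW^{-1/20+O(\e)}\quad\text{for }|i-i'|\le2W^{9/10}.
\]
Indeed, the supports of rows $i$ and $i'$ differ by two intervals of length $|i-i'|$. Hence $h_i$ and $\dot h_i=(\phi-P_i\phi)h_i$ change by at most $s^{1/2}W^{-1/20+O(\e)}$. The terms $\diag(\bar S_{ik})_kT$ are covered by Lemma \ref{l:rough}(iii). So we may freeze $E_i$ on each of the intervals $J$ above. By Proposition \ref{p:cof}(b), the average of $\Gamma_i$ over $J$ differs from $\Gamma$ by at most $W^{-1/10+O(\e)}$ in operator norm. Thus $\sum\tr(\Gamma_iE_i)\approx\sum\tr(\Gamma E_i)$, and
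\begin{equation}\label{e:st3}
\CD_{2\phi}\log K\approx\tr(\Gamma\CZ_u),\qquad\CZ_u=\dot\CL+\CL T+T^T\CL,\qquad\CL=\kappa^{-1}A^TA+\sum_iC_i .
\end{equation}

\emph{Step 4: cancellation.} By \eqref{e:AC},
\[
\CL=\kappa^{-1}I-U\left[S\Sigma^{-1}S+\tfrac{z^2}{\kappa}\left(\Sigma^{-1}S+S\Sigma^{-1}-S\Sigma^{-2}U^2S\right)\right]U .
\]
So $U^{-1}\CZ_uU^{-1}$ is a sum of a bounded number of products of $S$, $\tau$, $\tau^T$ and the diagonal matrices $\phi$, $\Sigma^{-1}$, $\dot\Sigma$, $U^2$. All indices stay in $\Lambda$, and each product contains a non-diagonal factor. We may replace $\Sigma$ by $1$ and $\dot\Sigma=2S(\phi v)$ by $2S\phi$, since the differences are at most $W^{-1/2+O(\e)}$. Each factor $U^2$ stands between two non-diagonal factors, and Lemma \ref{l:rough}(ii) allows us to replace it by $I$. Therefore
\[
\|\CZ_u-U\CZ_{\one}U\|_1\le W^{-1/4+O(\e)},
\]
where $\CZ_\one$ is the matrix in \eqref{e:st3} computed on $\Z$ at $u=\one$.

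By linearity in $\tau$, we have $\CZ_\one=\sum_{k\in\Lambda_0}\CZ^{(k)}$, where $\CZ^{(k)}$ is the translate by $k$ of a symmetric matrix $\CZ^{(0)}$ supported in $(-W,W)^2$. Differentiating $\CL u=0$ shows that $\CZ^{(0)}\one=0$. The reflection $l\mapsto-l$ changes the sign of $\CZ^{(0)}$. Hence $\sum_{k\in\Z}\CZ^{(k)}$ is a convolution whose kernel is both even and odd, so it vanishes. It follows that
\[
\CZ_\one=\CZ^{\le q}-\CZ^{\le p},\qquad\text{where }\CZ^{\le m}=\sum_{k\le m}\CZ^{(k)}=-\sum_{k>m}\CZ^{(k)}.
\]
The matrix $\CZ^{\le m}$ is symmetric, annihilates $\one$, and is supported within distance $W$ of $m$. It is a diagonal block of the matrix $\CZ_\one$ associated with the interval $(m-3W,m]$. So its rows have total variation $O(s)$, and its trace norm is $O(\log W)$.

For $m\in\{p,q\}$ we conclude that $\|U\CZ^{\le m}U\|_1\le W^{2\e}$. Moreover, $U\CZ^{\le m}Uu=U\CZ^{\le m}w$, and the entries of $\CZ^{\le m}w$ are at most $W^{-1/2+O(\e)}$. Up to an error $W^{-1/2+O(\e)}$ in trace norm, we may thus compress $U\CZ^{\le m}U$ to the vectors that are orthogonal to $u$ and supported within distance $W$ of $m$. On these vectors $\Gamma$ is bounded by $C$, by Proposition \ref{p:cof}(c). Hence $|\tr(\Gamma\CZ_u)|\le CW^{2\e}$, if $\e$ is small enough.
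\end{proof}

\subsection{Estimate of the inverse}

We call a family of random variables \emph{polynomially bounded} if there is an absolute $C'$ such that, for every $\gamma\ge1$ and large $n$, each member exceeds $n^{C'\gamma}$ in modulus with probability at most $n^{-\gamma}$. This property is preserved by sums and maxima of $n^{O(1)}$ terms, and by products of a bounded number of terms.

\begin{prop}\label{p:chain}
Let $W=c_n$. The variables $e^{|i-j|/W^2}(M^{-1})_{ij}$, for $i,j\in[20n,N-20n]$, are polynomially bounded.
\end{prop}

\begin{proof}
By symmetry let $j\le i$, and take $u=M^{-1}e_j$. Then $\Sigma_j$ is polynomially bounded by Lemma \ref{l:inband}, and $|u_i|^2\le W\Sigma_i$. So it suffices to bound $e^{2|i-j|/W^2}\Sigma_i/\Sigma_j$. If $i-j\le(L_0+10)W$, this is $O(1)$ on $\CF$.

Otherwise put $p=j+10W$, and let $L$ be the largest multiple of $L_0$ with $q=p+LW\le i$. On $\CF$ we have $\Sigma_i/\Sigma_j\le2e^\Delta$. The function $\phi$ in \eqref{e:tau} is a sum of $L/L_0$ functions covered by Lemma \ref{l:K}. Hence $|\CD_\phi\log K|\le CLW^{-\e}$ on $\CF$, outside a negligible event. Put
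\[
\widetilde\Delta=\Delta+\frac{L}{4\kappa\sigma W},\qquad f=\min\left(e^{\widetilde\Delta/8},n^\gamma\right).
\]
Since $\CD_\phi\Delta=P_q\phi-P_p\phi\le L$, we have $\CD_\phi f\le Lf/8$.

Apply \eqref{e:ibp} to $F=\chi f$. The term containing $\CD_\phi\chi$ is negligible by Proposition \ref{p:flat}. The exceptional event for $\CD_\phi\log K$ contributes a negligible amount, by Proposition \ref{p:cof}(d) and the Cauchy--Schwarz inequality. With Lemma \ref{l:H} we get
\[
\E\left[\chi f\left(\kappa\sigma W\widetilde\Delta+\tfrac L4-CW-CLW^{-\e}\right)\right]\le\tfrac L8\,\E[\chi f]+1 .
\]
For large $n$ the terms proportional to $L$ can be discarded, and so $\E[\chi f(\widetilde\Delta-C)]\le1$. The function $f\cdot(C+1-\widetilde\Delta)_+$ is bounded by a constant. Therefore $\E[\chi f]=O(1)$, and $\Pb(\widetilde\Delta>8\gamma\log n)=O(n^{-\gamma})$. Since $L/(4\kappa\sigma W)\ge3(q-p)/W^2\ge3(i-j)/W^2-1$, the proof is complete.
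\end{proof}

\begin{proof}[Proof of Theorem \ref{t:per}]
By cyclic symmetry it is enough to consider the column $y=(Y-zI)^{-1}e_n$. Relabel $[N]$ so that its middle $n$ indices are $1,\dots,n$. Couple $M$, with $W=c_n$, to $Y$ so that $M_{ik}=(Y-zI)_{ik}$ for $1\le i,k\le n$ with $|i-k|\le b_n$. Extend $y$ by zero.

The vector $My$ is supported within distance $b_n$ of the two ends of $[1,n]$. For $a\in[1,n]$, the number $(My)_a-\one_{\{a=n\}}$ is minus the contribution of the corner entries of $Y$. For $a\notin[1,n]$, the number $(My)_a$ comes from the entries of $M$ that leave $[1,n]$. In both cases, only coordinates $y_l$ with $d(l,n)\le b_n$ appear. These are polynomially bounded by Lemma \ref{l:inband}, and hence so are the coordinates of $My$.

Now $y_i=\sum_a(M^{-1})_{ia}(My)_a$, and every non-zero term has $|i-a|\ge d(i,n)-b_n$. Proposition \ref{p:chain} and a union bound give \eqref{e:main}. The bound on $s_{\min}$ follows, because the norm of a matrix is at most $n$ times its largest entry.
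\end{proof}

\section{Extension to non-periodic band matrices}\label{s:np}

\begin{proof}[Proof of Theorem \ref{t:np}]
With the coupling above, the non-periodic matrix $Y-zI$ is the principal submatrix of $M$ on $[1,n]$. We remove the two outer parts one at a time. Write $M$ and $G=M^{-1}$ in blocks, with block $1$ formed by the indices $\le n$, and let $G'=M_{11}^{-1}$. From $GM=MG=I$ we have $G'=G_{11}+G_{12}M_{21}G'$ and $G'=G_{11}+G'M_{12}G_{21}$. Hence
\[
G'=G_{11}+G_{12}M_{21}G_{11}+G_{12}M_{21}G'M_{12}G_{21}.
\]
On the right, $G'$ enters only through entries whose two indices lie in $(n-b_n,n]$. These are polynomially bounded by Lemma \ref{l:inband}. By Proposition \ref{p:chain} and the triangle inequality, $e^{|i-j|/W^2}G'_{ij}$ is polynomially bounded for $-n\le i,j\le n$. The same argument, applied to $M_{11}$, removes the indices $\le0$.
\end{proof}

\section{Two concentration results}\label{s:conc}

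In this section $W\in[c_n,2N]$ and $z\in[0,1-\alpha]$ are arbitrary. For a region $\Lambda$, let $\CP_d$ be the set of linear combinations, with coefficients in $[-1,1]$, of the derivatives $\partial_{i_1k_1}\cdots\partial_{i_mk_m}\Psi$ with $0\le m\le d$ and all indices in $\Lambda$. Put
\[
\mu_I(\Phi,\eta)=\frac1{|I|}\sum_{r\in I}\|\partial_{r\eta}\Phi\|^2 .
\]

\begin{prop}\label{p:cof}
On $\CF$, outside a negligible event, statements (a)--(c) hold for every region $\Lambda$ of $R$ cells, all intervals $I,J\subset\Lambda$, and all unit vectors $\xi,\eta$ supported in $\Lambda$.
\begin{enumerate}
\item[(a)] If $I\cup J$ has diameter at most $W/3$ and $\Phi\in\CP_2$, then
\[
\left\|(\CN_{IJ}-\kappa s|I||J|)\Phi\right\|\le W^{4/5}\|\Phi\|+W^{-50}.
\]
\item[(b)] If $W^{9/10}\le|I|\le W/10$ and $\Phi\in\CP_1$, then
\[
\mu_I(\Phi,\eta)=\left(1+O(RW^{-1/10})\right)\mu_{I_0}(\Phi,\eta)+O(W^{-20}).
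\]
\item[(c)] If $\Phi\in\CP_1$, then $\|\partial_{\xi\eta}\Phi\|\le CR^3(\|\Phi\|+1)$. If $\eta\perp u$ is supported in $R'$ consecutive cells, then $\mu_{I_0}(\Phi,\eta)\le CR'^3(\|\Phi\|^2+1)$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(d)] If $\phi$ is local in a region, then $\E[\one_\CF|\CD_\phi\log K|^2]\le W^{O(1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\Lambda,I,J$ as in (a). Along with the original system of rows, we consider \emph{modified systems}. In these, at most two rows with indices in $\Lambda\setminus\{j\}$ are replaced by independent standard Gaussian vectors supported on $\Lambda$. Steps 1 and 2 apply to any of these systems, with its own $H$, $\Psi$ and $\Pb_u$. We delete from $I$ the index $j$ and the replaced rows, which changes $|I|$ by at most three.

\emph{Step 1: an identity for the degree.} Let $Z=(Z_{io})$, and let $\zeta$ denote the complementary Gaussian coordinates. Among the latter are
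\[
y_i=(s\,v(J))^{-1/2}\sum_{k\in J}x_{ik}u_k,\qquad i\in I .
\]
Let $\Psi^{(r)}$ be the part of $\Psi$ of degree $r$ in $Z$, where $0\le r\le|I|$. Consider the measure
\[
\mathbb Q(dt,d\zeta,r)=e^{-H}(\ell^Tu)^{-2}\,\E_Z|\Psi^{(r)}|^2\;\Pb_u(d\zeta)\,dt .
\]
The $\Psi^{(r)}$ are orthogonal, so $\mathbb Q$ has mass at most $1$ by Lemma \ref{l:KR}.

Change the variance of the $x_{ik}$ with $(i,k)\in I\times J$ from $s$ to $s/(1+a)$. This multiplies the unconditioned density of $y=(y_i)$ by $(1+a)^{|I|}e^{-a|y|^2}$, and it multiplies $\E_Z|\Psi^{(r)}|^2$ by $(1+a)^{-r}$. The constraints do not involve $Z$. So Lemma \ref{l:KR}, applied to the new variances, gives
\[
\int(1+a)^{|I|-r}e^{-a|y|^2}\,d\mathbb Q\le1 .
\]
Take $a=\pm W^{-1/2}$. By Markov's inequality, outside a set of negligible $\mathbb Q$-measure,
\begin{equation}\label{e:deg}
\left|r-|I|+|y|^2\right|\le W^{3/4}.
\end{equation}

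\emph{Step 2: concentration of $|y|^2$.} Fix $u$ in $\CF$. Under $\mathbb Q$, the conditional law of $y$ is its law under the tilted measure $|\Psi|^2\Pb_u/\|\Psi\|^2$. Partition the $W$-neighbourhood of $I$ in $\Z$ into $O(\sqrt W)$ intervals of length at most $\sqrt W$, so that $J$ is a union of some of them. Let $J_i\supset J$ be the union of those intervals on which $S(\cdot-i)\equiv s$. Put $p_i=s\,v(J)/\Sigma_i$, and write $y_i=y_i'+\sqrt{\lambda_ip_i}+y_i''$, where
\[
y_i'=(s\,v(J))^{-1/2}\sum_kx_{ik}u_k\left(\one_J(k)-\frac{v(J)}{v(J_i)}\one_{J_i}(k)\right).
\]
The variable $y_i'$ is uncorrelated with $M_i^Tu$. Under $\Pb_u$ it is therefore a centered Gaussian of variance $1-v(J)/v(J_i)=1-p_i+O(W^{-1/2})$. The constraint reads $\sum_kx_{ik}u_k=zu_i$, and $\sum_{k\notin J_i}P_{ik}\le CW^{-1/2}$. It follows that $y_i''$ is Gaussian with $\E_u|y_i''|^2\le CW^{-1/2}$.

The polynomial $\Psi$ has degree one in each row. By Lemma \ref{l:gauss}(ii), the event $|y_i''|>W^{-0.22}$ has negligible tilted probability. Varying the $y_i'$ adds to the rows vectors from a fixed space of dimension $O(\sqrt W)$, so $\Psi$ has degree $O(\sqrt W)$ in $(y_i')$. Under $\Pb_u$, the sum $\sum|y_i'+\sqrt{\lambda_ip_i}|^2$ has mean $O(W)$. By Bernstein's inequality, it deviates from its mean by more than $W^{0.78}$ with probability at most $2e^{-cW^{0.56}}$. By Lemma \ref{l:gauss}(ii), this event remains negligible after tilting. Outside these events,
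\[
|I|-|y|^2=\sum_{i\in I}(1-\lambda_i)p_i+O(W^{0.78})=\kappa s|I||J|+O(W^{0.78}),
\]
where the second equality holds because $u$ is in $\CF$.

Let $\Pi$ be the projection onto the degrees $r$ with $|r-\kappa s|I||J||>W^{4/5}$, for the original interval $I$. Together with \eqref{e:deg}, we have shown that
\begin{equation}\label{e:bad}
\int_\CF e^{-H}\,\frac{\|\Pi\Psi\|^2}{(\ell^Tu)^2}\,dt\quad\text{is negligible.}
\end{equation}

\emph{Step 3: proof of (a) and (d).} Return to the original system, and use primes for the system in which rows $i_1,i_2$ are replaced. Under $\Pb'_u$, the two new rows are standard Gaussian vectors in the space of vectors supported in $\Lambda$ and orthogonal to $u$. With the same $\ell$ in both systems,
\[
\|\Pi\Psi'\|^2=\sum_{o_1,o_2}\|\Pi\,\partial_{i_1o_1}\partial_{i_2o_2}\Psi\|^2,
\]
where $o_1,o_2$ run over an orthonormal basis of that space. Since $\partial_{i\ell}\Psi=0$, any direction $\eta$ may be replaced by
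\begin{equation}\label{e:root}
\eta-(\eta^Tu/\ell^Tu)\,\ell ,
\end{equation}
which is orthogonal to $u$ and has norm at most $CR^{1/2}|\eta|$. On $\CF$ we have $e^{-H}\le W^{O(1)}e^{-H'}$, because a replaced row contributes $v(\Lambda)^{-1}$ in place of $\Sigma_i^{-1}e^{-\lambda_i}$.

So \eqref{e:bad} for the modified systems shows that $\E[\one_\CF\|\Pi\Phi\|^2]$ is negligible for each derivative $\Phi$ of order at most two, with the normalization $\|\Psi\|=1$. By Markov's inequality and a union bound, all these norms are at most $W^{-100}$ outside a negligible event. This proves (a).

The same comparison without $\Pi$ gives $\E[\one_\CF\|\partial_{ik}\Psi\|^2]\le W^{O(1)}$ for $i,k\in\Lambda$. Differentiate $\|\Psi\|^2$ using \eqref{e:cond}, and note that $\partial_{ik}\Psi$ is independent of row $i$. On $\CF$ this gives $|\CD_\phi\log K|\le W^{O(1)}(1+\max\|\partial_{ik}\Psi\|)$, which proves (d).

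\emph{Step 4: proof of (b).} Let $J$ be a cell that meets $I$ or is adjacent to it. By \eqref{e:N} and \eqref{e:swap},
\[
\sum_{r\in I}\la\CN_{JJ}\partial_{r\eta}\Phi,\partial_{r\eta}\Phi\ra=\sum_{r\in J}\la\CN_{IJ}\partial_{r\eta}\Phi,\partial_{r\eta}\Phi\ra .
\]
By (a), this says that $\mu_I=(1+O(W^{-1/10}))\mu_J+O(W^{-30})$. Iterating along the cells gives (b).

\emph{Step 5: proof of (c).} Let $\eta\perp u$ be supported in two adjacent cells, and let $I$ be one of them. The polynomial $\Phi$ has degree at most one in the variables $\sum_kx_{rk}\eta_k$, $r\in I$, since varying them is a rank one perturbation. Hence $s|I|\mu_I(\Phi,\eta)\le\|\Phi\|^2$, and (b) transfers this bound to $I_0$. On $\CF$, a unit vector orthogonal to $u$ and supported in $R'$ cells is a sum of at most $R'$ vectors of this kind, each of norm $O(\sqrt{R'})$. This gives the second claim.

Next let $\xi$ be supported in one cell $I$. By \eqref{e:N} and \eqref{e:swap},
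\[
\la\CN_{II}\partial_{\xi\eta}\Phi,\partial_{\xi\eta}\Phi\ra=\sum_{r\in I}s\sum_o\|\partial_{\xi o}\partial_{r\eta}\Phi\|^2\le|I|\,\mu_I(\Phi,\eta).
\]
The inequality holds because $\partial_{r\eta}\Phi$ has degree at most one in the variables $\sum_i\xi_iZ_{io}$. By (a), $\|\partial_{\xi\eta}\Phi\|^2\le C\mu_I(\Phi,\eta)+W^{-20}$. For general $\xi,\eta$, split $\xi$ into cells and replace $\eta$ by \eqref{e:root}. The first claim then follows from (b) and the second claim.
\end{proof}

\begin{prop}\label{p:flat}
The event $\Theta\ge W^\e/2$ is negligible.
\end{prop}

\begin{proof}
We first show that the event $\mathcal G=\{W^\e/2\le\Theta\le W^\e\}$ is negligible, and then use continuity in $(W,z)$. Put $\vartheta=W^{2\e/3}$.

\emph{Step 1: $t$ is almost a critical point of $H$.} Let $J\subset[N]$ be an interval of length at most $W$, or an interval of the form $(m,N]$. Put $\nu=\min(|J|,W)$, $a=(\nu W^\e)^{1/2}$ and $\CD=\CD_{\one_J}$. The function $\one_J$ is local in a region $\Lambda$ of $O(1)$ cells. Let $d_i=\one_J(i)+P_i\one_J$. On $\CF$ we have $\sum_{i\in\Lambda}(1+\lambda_i)d_i\le Ca^2$. Differentiating \eqref{e:DH} gives $|\CD^2H|\le Ca^2$.

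Further, $|h_i|^2\le Cs$, $|\CD h_i|^2\le Csd_i$ and $|\CD\sqrt{\lambda_i}|\le d_i\sqrt{\lambda_i}$. Hence $\|\CD Q_i\|_1^2\le Cs(1+\lambda_i)d_i$. By \eqref{e:DK}, Proposition \ref{p:cof}(c) and the Cauchy--Schwarz inequality, $|\CD\log K|\le Ca$ on $\CF$, outside a negligible event.

For an interval $J'$ in the definition of $\Theta$, we have on $\CF$
\[
\left|\CD\,\frac{v(J')}{\Sigma_i}\right|\le\frac{(v\one_J)(J')}{\Sigma_i}+\frac{v(J')}{\Sigma_i}P_i\one_J\le CW^\e(\nu|J'|)^{1/2}.
\]
So the cutoff $\chi_1=\chi_0(\Theta/2W^\e)$, which is supported in $\CF$, satisfies $|\CD\chi_1|\le Ca$.

Let $g=\chi_1\CD H$, and note that $|g|\le CW$. Apply \eqref{e:ibp} to $F=\chi_1g^{2k-1}$, using Proposition \ref{p:cof}(d) on the exceptional event. This gives
\[
\E g^{2k}\le Cka\,\E|g|^{2k-1}+Cka^2\,\E g^{2k-2}+W^{O(k)}e^{-W^\theta}.
\]
Take $k=\lceil W^{\theta'}\rceil$ with $0<\theta'<\min(\theta,\e/6)$. H\"older's inequality gives $(\E g^{2k})^{1/2k}\le Cka$. By Markov's inequality, on $\{\Theta\le W^\e\}$ and outside a negligible event,
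\begin{equation}\label{e:crit}
\Big|\sum_{l\in J}\frac{\partial H}{\partial t_l}\Big|\le\vartheta\min(|J|,W)^{1/2}\quad\text{for all such }J .
\end{equation}

\emph{Step 2: if $\Theta\le W^\e$ and \eqref{e:crit} holds, then $\Theta\le C\vartheta$.} This step is deterministic. We have
\begin{equation}\label{e:grad}
\frac{\partial H}{\partial t_k}=v_k(S\omega)_k-\omega_k\Sigma_k-\omega_j\bar S_{jk}v_k-\lambda_j\one_{\{k=j\}} .
\end{equation}
For $m\in\Z$ define
\[
\CJ_m=\sum_{i\le m<k}S(k-i)(\omega_iv_k-\omega_kv_i),\qquad F_m(y)=\sum_{i\le m<k}S(k-i)(y_k-y_i).
\]
Then $\CJ_{k-1}-\CJ_k=v_k(S\omega)_k-\omega_k\Sigma_k$. The reflections about $\frac12$ and $N+\frac12$ change the sign of $\CJ$, and in particular $\CJ_N=0$. So \eqref{e:crit} gives $|\CJ_m|\le C\vartheta\sqrt W$ for all $m$.

Scale $v$ so that $\Sigma_m=1$, and write $v=1+w$, $\omega=\kappa+\tilde\omega$. Then $\CJ_m$ equals $\kappa F_m(w)-F_m(\tilde\omega)$ plus terms bilinear in $w$ and $\tilde\omega$. The expansion \eqref{e:omega} is valid for every $W$, and the coefficients of $F_m$ have bounded total variation. By Lemma \ref{l:rough}(i), all terms that are not linear in $w$ are $O(W^{1/4+\e})$. With $F_m=F_m(v)$ and $\varrho=1-2z^2$, we obtain
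\[
|F_m+\varrho(SF)_m|\le C\vartheta\sqrt W\,\Sigma_m .
\]
Now use the identity
\[
F=(I-\tfrac\varrho2S)(I+\varrho S)F-\tfrac\varrho2(S-\varrho S^2)F .
\]
The last kernel has $\ell^1$ norm at most $1-c$. For $\varrho\le0$ this holds because $|\varrho|\le1-c$. For $\varrho>0$ it holds because the $\ell^1$ norm of $S-S^2$ tends to $\frac12$. Take the maximum of $|F_m|/\Sigma_m$ over $m$, and recall that nearby values of $\Sigma$ have ratio $1+O(\delta)$. This gives $|F_m|\le C\vartheta\sqrt W\,\Sigma_m$.

There are two exact relations,
\[
v_m-\Sigma_m=F_{m-1}-F_m,\qquad F_m=\sum_l\beta(l-m)(v_{l+1}-v_l),
\]
where $\beta(d)=\sum_{k>|d|}(k-|d|)S(k)$. Note that $0\le\beta\le CW^2S$ and $\sum\beta\ge cW^2$. Fix an integer $0\le d\le W$ and put $y_i=\Sigma_{i+d}-\Sigma_i$. Since $S$ has total variation $2s$, the first relation gives $y-Sy=O(\vartheta W^{-1/2}\Sigma)$. The second gives $\beta*y=O(\vartheta W^{3/2}\Sigma)$. Hence
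\[
y=(S-cW^{-2}\beta)*y+O(\vartheta W^{-1/2}\Sigma).
\]
For small $c$, this kernel is non-negative and its mass is bounded away from $1$. As before, we conclude that $|y_i|\le C\vartheta W^{-1/2}\Sigma_i$.

It follows that $(S\omega)_k=(\kappa+O(\vartheta W^{-1/2}))/\Sigma_k$. So for $|i-k|\le W$, equation \eqref{e:grad} becomes
\[
\frac{\partial H}{\partial t_k}=\frac{v_k}{\Sigma_i}\left(1-z^2\one_{\{k=j\}}+O(\vartheta W^{-1/2})\right)-1 .
\]
Applying \eqref{e:crit} to single points gives $v_k\le C\vartheta\Sigma_i$. Applying it to an interval $J\subset[N]$ near $i$ then gives $|v(J)/\Sigma_i-|J||\le C\vartheta|J|^{1/2}$. A real interval of length at most $W$ folds onto at most three such intervals and parts of two sites. Thus $\Theta\le C\vartheta<W^\e/2$, and $\mathcal G$ is negligible.

\emph{Step 3: continuity.} Write $x_{ik}=S(k-i)^{1/2}g_{ik}$ with standard Gaussians $g_{ik}$. If we choose for $u$ the vector of cofactors of row $j$, it is affine in each single variable $g$. Each $P_{ik}$ is then of the form $|y_k|^2/|y|^2$ with $y=\mathbf a+g\mathbf b$. Its squared gradient in $g$ is at most $C|\mathbf a\wedge\mathbf b|^2/|\mathbf a+g\mathbf b|^4$, and the integral of this over $\C$ is at most $C\pi$. Since $\Theta$ is a function of the $P_{ik}$ with Lipschitz constant $N^{O(1)}$, we get $\E|\nabla\chi|^2\le N^{O(1)}$.

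The gradient of $\chi$ vanishes outside $\mathcal G$. By Lemma \ref{l:gauss}(iii),
\[
\E|\chi-\E\chi|\le N^{O(1)}\,\Pb(\mathcal G)^{1/2}.
\]
As $\chi\in\{0,1\}$ outside $\mathcal G$, the number $\min(\E\chi,1-\E\chi)$ is negligible.

By dominated convergence, $\E\chi$ is continuous in $(W,z)$ on the connected set $[c_n,2N]\times[0,1-\alpha]$. At $(W,z)=(2N,0)$ we have $\bar S_{ik}=1/N$. The direction of $u$ is then uniform, so $v$ is proportional to a vector of iid exponential variables. There $\E\chi\to1$, by Bernstein's inequality and a union bound. Hence $1-\E\chi$ is negligible for every $(W,z)$, and the proposition follows.
\end{proof}

\section{Appendix}\label{s:app}

We collect the elementary facts that were used above.

\begin{lem}[Kac--Rice formula]\label{l:KR}
Let $M_i\in\C^N$, $i\ne j$, be independent complex Gaussian vectors, each with independent coordinates that are not all deterministic. Let $f_i(u)$ be the density of $M_i^Tu$ at $0$. Consider the event that the equations $M_i^Tu=0$ have exactly one solution with $u_1=1$, and that this solution has no zero coordinate. On this event, the joint law of $u$ and the underlying Gaussian variables $x$ is
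\[
\prod_{i\ne j}f_i(u)\,\frac{|\Psi|^2}{|\ell^Tu|^2}\;\Pb_u(dx)\prod_{k\ge2}d^2u_k .
\]
In particular, this measure has mass at most $1$.
\end{lem}

\begin{proof}
In each row choose one non-degenerate Gaussian variable, in column $k_i$ say, and fix all the others. The equations express the chosen variables as a holomorphic function of $(u_2,\dots,u_N)$. Its Jacobian is $\pm\Psi/(\ell^Tu\prod_iu_{k_i})$, and it is injective on the set where the Jacobian is not zero. Now change variables.
\end{proof}

To obtain \eqref{e:dens}, insert $f_i=(\pi\Sigma_i)^{-1}e^{-\lambda_i}$ and integrate out the phases of $u$.

\begin{lem}\label{l:gauss}
Let $g$ be a centered, circularly symmetric complex Gaussian vector.
\begin{enumerate}
\item[(i)] For holomorphic polynomials, $\E[g_k\Phi\overline{\Phi'}]=\sum_l\E[g_k\bar g_l]\,\E[\Phi\,\overline{\partial_l\Phi'}]$. Homogeneous polynomials of different degrees are orthogonal.
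\item[(ii)] Let $\Phi$ be a polynomial of degree at most $d$ in $g$, with coefficients independent of $g$. If the event $\mathcal A$ is determined by $g$, then $\E[\one_{\mathcal A}|\Phi|^2]\le3^d\,\Pb(\mathcal A)^{1/2}\,\E|\Phi|^2$.
\item[(iii)] If $g$ is standard, then $\E|F-\E F|\le C\,\E|\nabla F|$, with $C$ independent of the dimension.
\end{enumerate}
\end{lem}

Part (i) follows from integration by parts and rotation invariance. Part (ii) follows from the hypercontractive inequality $\|\Phi\|_4\le3^{d/2}\|\Phi\|_2$ \cite[Chapter 5]{Ja}, applied conditionally on the coefficients. Part (iii) is the Gaussian Poincar\'e inequality in $L^1$ \cite{Pi}.

\begin{lem}\label{l:inband}
Suppose that a matrix $B$ is almost surely invertible, and that $B_{ki}$ is a complex Gaussian of variance at least $1/n$, independent of the other entries. Then $\Pb(|(B^{-1})_{ik}|>a)\le n/a^2$.
\end{lem}

\begin{proof}
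By Cramer's rule, either $(B^{-1})_{ik}=0$, or its reciprocal is $B_{ki}$ plus a function of the other entries.
\end{proof}

\begin{lem}\label{l:rough}
Let $v$ be in $\CF$, and put $w=v/\Sigma_m-1$ for some $m$.
\begin{enumerate}
\item[(i)] Work within distance $O(W)$ of $m$. Call $f$ $\rho$-regular if $|f_i|\le\rho$ and $|f_i-f_{i'}|\le\rho(|i-i'|/W)^{1/2}$. Then $|\sum_{i\in J}w_if_i|\le C\rho W^{3/4}$ for every interval $J$. The convolution of $w$ or $w\one_J$ with a kernel of range $O(W)$ and total variation $O(s)$ is $O(\delta)$-regular.
\item[(ii)] Let $B_1,B_2$ be indexed by a region containing $m$. Suppose that the rows of $B_1$ and the columns of $B_2$ have supremum and total variation at most $sW^{O(\e)}$. Then $\|B_1\diag(w)B_2\|_1\le W^{-1/4+O(\e)}$.
\item[(iii)] Let $W=c_n$, and let $I,J$ be intervals with $|I|\le W$. The $I\times J$ block of $S$ or of $\tau$ has trace norm at most $Cs(|I||J|)^{1/2}\log W$.
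\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $|\sum_Jw_i|\le CW^\e|J|^{1/2}$ and $\sum|w_i|\le CW$. Cut $J$ into $O(\sqrt W)$ pieces of length at most $\sqrt W$, and freeze $f$ on each. Freezing costs $C\rho W^{3/4}$. For the frozen function, summation by parts over the pieces gives at most $CW^{1/2+\e}\cdot\rho W^{1/4}$. To remove the factor $W^\e$, compare instead the frozen functions on successive dyadic scales $r$ between $\sqrt W$ and $CW$. Scale $r$ contributes at most $C(W/r)\cdot W^\e r^{1/2}\cdot\rho(r/W)^{1/2}=C\rho W^{1/2+\e}$, and there are $O(\log W)$ scales. This proves the first claim. For the second, write the kernel as a combination of indicators of intervals with total weight $O(s)$.

(ii) Replace the rows of $B_1$ and the columns of $B_2$ by their averages over intervals of length about $\sqrt W$. Both matrices have Hilbert--Schmidt norm $W^{O(\e)}$, and each changes by at most $W^{-1/4+O(\e)}$ in that norm. Also $|w|\le CW^\e$. After the replacement, only the averages of $w$ over these intervals matter, and they are at most $W^{-1/4+O(\e)}$.

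(iii) The block is $s$ times a combination, with bounded coefficients, of a bounded number of rectangles and triangles of ones. A rectangle has rank one. A triangle of side $r$ has trace norm $O(r\log(2r))$, by its dyadic decomposition into rectangles.
\end{proof}

\end{document}
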